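# Optimal sample size for ill-conditioned Gaussian graphical models with multiplicative measurement error

Claude

*Autonomous unpublished manuscript*

## Public summary

- For fixed degree and fixed small edge strength, we find how the sample size for learning a Gaussian graphical model grows with the condition number under known, smooth, positive multiplicative errors.
- The optimal estimator gives most weight to observations whose conditioning variables are near zero.
- On a path with three nodes, the required sample size grows like the square root of the condition number. Any method based on the Gram matrix alone needs its square.

**Abstract:** Multiplicative measurement errors in Gaussian graphical models are usually handled by correcting the Gram matrix. We show that this can discard most of the information when the precision matrix is ill-conditioned. Suppose that the errors are i.i.d. and positive, with a known law satisfying moment and smoothness conditions that hold for the log-normal law. Fix the maximum degree $K$ and a sufficiently small lower bound on the edge strengths. With $p$ nodes and condition number at most $L$, the minimax sample size for recovering the graph is of order $\log p$ times
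$$1,\qquad L^{1/2},\qquad L^{3/2},\qquad L^2/\log L,\qquad L^2$$
for $K=1,2,3,4$ and $K\ge5$, respectively. We also obtain the minimax entrywise rate for the precision matrix, once the sample is large enough. The upper bounds use a weighted estimator of conditional covariances that does not require knowledge of $L$.

**Keywords:** Gaussian graphical model; multiplicative measurement error; condition number; minimax rate

## 1 Introduction

The zeros of a Gaussian precision matrix describe the conditional independences among the variables. With clean data, they can be found however badly the matrix is conditioned. Ref. [1] showed that $O(K\kappa^{-2}\log p)$ observations suffice when the degree is at most $K$ and the nonzero partial correlations have magnitude at least $\kappa$. Ref. [2] gave fast algorithms for important subclasses.

With corrupted data, the standard approach starts from an unbiased correction of the Gram matrix. This matrix is passed to a nonconvex program [3, 4], or is first projected onto the positive semidefinite cone [5]. Wang [6] combined the projection with the innovated estimator of Ref. [7], and gave entrywise and support recovery guarantees for a bounded spectrum.

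The simulations of Ref. [6] go beyond this setting. They use a permuted band matrix whose condition number is of order $p^2$. The reported relative errors of the proposed method are 0.15–0.34 under additive noise and 0.46–0.67 under log-normal noise. This suggests a question: *how much does ill-conditioning cost under multiplicative errors, and how much of the cost is due to the Gram matrix?*

In this work, we determine the cost for every fixed degree. Table 1 gives the result, with matching upper and lower bounds under the conditions of Section 3.1.

**Table 1.** Order of the minimax sample size at condition number $L$. The degree $K$, a small edge strength bound and the error law are fixed. The last row is for $\lambda_{\max}(\Omega)\le1$ and small $\varepsilon$.

| $K$ | 1 | 2 | 3 | 4 | $\ge5$ |
|---|---|---|---|---|---|
| Graph recovery, $n/\log p$ | $1$ | $L^{1/2}$ | $L^{3/2}$ | $L^2/\log L$ | $L^2$ |
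| Entrywise error $\varepsilon$, $n\varepsilon^2/\log p$ | $L^{1/2}$ | $L$ | $L^{3/2}$ | $L^2/\log L$ | $L^2$ |

The improvement over $L^2$ comes from the fact that a multiplicative error is small when the variable is small. If $k$ variables have variance $L$, then they are all of order one in a fraction of about $L^{-k/2}$ of the observations. These rare observations carry most of the information for $k<4$, and a negligible part for $k>4$. The first row of the table skips the exponent one. We show that paths and cycles can be identified by conditioning on one node at a time, while no such saving is possible from degree three on.

The closest precursor we know is Ref. [8], which observed that the correlation estimator based on signs becomes more accurate for strongly correlated pairs. Signs are unchanged by positive errors, and they were used for graph selection in Ref. [9]. To our knowledge, no earlier work gives the sharp dependence on $L$ under multiplicative errors.

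We also use several known ideas. Our weights form a corrected score in the sense of Ref. [10]. The search over neighborhoods follows Refs. [1, 2]. The lower bounds use orthogonal representations in general position [11], and integration by parts as in the Malliavin approach to likelihoods [12].

Section 2 describes the model and the estimator, and Section 3 states the main results. Section 4 treats the band matrix of Ref. [6], and Section 5 concludes. Proofs are in the Appendix.

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, $\|\cdot\|_{\max}$ for the largest absolute entry, and $\odot$ for the entrywise product. For a multi-index $\alpha$, let $x^\alpha=\prod_jX_j^{\alpha_j}$. The coordinate vectors are $e_j$. Unless stated otherwise, positive constants $c,C$ depend only on $K$ and the error law.

## 2 Gaussian graphical model under multiplicative errors

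### 2.1 Model setting

Let $x=(X_1,\dots,X_p)^{\rm T}\sim N(0,\Sigma)$, with $\Sigma=(\sigma_{ij})$ and $\Omega=\Sigma^{-1}=(\omega_{ij})$. Nodes $i\ne j$ are adjacent if $\omega_{ij}\neq0$, and $N(i)$ is the set of neighbors of $i$. We observe $n$ independent copies of
$$z=(Z_1,\dots,Z_p)^{\rm T}=x\odot(M_1,\dots,M_p)^{\rm T},$$
which form the rows of the data matrix $\mathbf Z$. The $M_j$ are independent copies of a positive variable $M$ with known law, and are independent of $x$.

For a set $A$ and $i,j\notin A$, let $\sigma_{ij|A}$ and $\rho_{ij|A}$ be the conditional covariance and correlation given $x_A$. Put $v_{i|A}=\sigma_{ii|A}$. Let $\theta_{i|A}$ be the coefficient vector in the regression of $X_i$ on $x_A$.

### 2.2 Estimation by weighting near the origin

A regression of $X_i$ on $x_A$ may be weighted by any function of $x_A$ without changing its target. We would like to use
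$$w(y)=(1+|y|^2)^{-2}.$$
However, $x_A$ is unobserved, and $w(z_A)$ is correlated with the errors. We remove the resulting bias by adding simulated noise.

For $l=0,1,2$, let $\mu_l=EM^l$, and let $M^{(l)}$ have the size-biased law $m^l\Pr(M\in dm)/\mu_l$. For each observation, simulate independent variables $M_j^{(l)}$ with these laws. For $\alpha=0$ or $\alpha=e_a+e_b$, define
$$T_\alpha=\frac{z^\alpha\,w(z_A\odot N^\alpha)}{\prod_j\mu_{\alpha_j}},\qquad N_j^\alpha=\prod_{l\in\{0,1,2\}\setminus\{\alpha_j\}}M_j^{(l)}\quad(j\in A).$$
The factor $M_j^{\alpha_j}/\mu_{\alpha_j}$ changes the law of $M_j$ into that of $M_j^{(\alpha_j)}$, and $N_j^\alpha$ supplies the other two factors. Hence
$$E(T_\alpha\mid x)=x^\alpha h(x_A),\qquad h(y)=Ew(y\odot U),\qquad U_j=M_j^{(0)}M_j^{(1)}M_j^{(2)}.\tag{1}$$
The weight $h$ is the same for every $\alpha$.

Split the sample into $R=\lceil8(K+5)\log p\rceil$ groups of size $\lfloor n/R\rfloor$. Within a group, let $\hat\Gamma_{ab}$ and $\hat\gamma$ be the averages of $T_{e_a+e_b}$ and $T_0$, and compute
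$$\frac{\hat\Gamma_{ij}-\hat\Gamma_{iA}\hat\Gamma_{AA}^{-1}\hat\Gamma_{Aj}}{\hat\gamma},\qquad\hat\Gamma_{AA}^{-1}\hat\Gamma_{Ai}.\tag{2}$$
Let $\hat\sigma_{ij|A}$ and $\hat\theta_{i|A}$ be the coordinatewise medians of these quantities over the groups. Obtain $\hat v_{i|A}$ and $\hat\rho_{ij|A}$ by substitution, setting any undefined quantity to zero. The choice $w\equiv1$ would make $\hat\Gamma$ the usual corrected Gram matrix.

**Algorithm 1 (graph).**

- If $K=1$, join $i$ and $j$ when $|\hat\rho_{ij|\emptyset}|>\kappa/2$.
- If $K=2$, form an auxiliary graph by joining $i$ and $j$ when $|\hat\rho_{ij|l}|>\kappa/2$ for some $l$. Output its components with at most two nodes as they are. For each $i$ in a larger component $V$, let $\hat A_i=\{j,l\}$, where the distinct nodes $j,l\in V\setminus\{i\}$ maximize
$$\hat Q_i(j,l)=\frac{\hat v_{j|l}}{\hat v_{j|i}\,\hat v_{i|l}}.$$
- If $K\ge3$, let
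$$\hat A_i\in\operatorname*{argmin}_{|A|=K,\ i\notin A}\hat v_{i|A}.\tag{3}$$
- In the last two cases, declare $j\in\hat A_i$ a neighbor of $i$ when $|\hat\rho_{ij|\hat A_i\setminus\{j\}}|>\kappa/2$.

**Algorithm 2 (precision matrix).** For any $K$, choose $\hat A_i$ by (3). Put $\hat\omega_{ii}=1/\hat v_{i|\hat A_i}$ and $(\hat\omega_{ij})_{j\in\hat A_i}=-\hat\omega_{ii}\hat\theta_{i|\hat A_i}$, and set the other entries of row $i$ to zero. Average this matrix with its transpose to obtain $\hat\Omega$.

Both algorithms run in polynomial time for fixed $K$.

## 3 Theoretical properties

### 3.1 Technical conditions

Throughout, $K\ge1$, $p\ge\max(3,K+1)$, $L\ge3$ and $0<\kappa<1$.

**Condition 1.** $\lambda_{\max}(\Omega)\le1$ and $\max_j\sigma_{jj}\le L$.

**Condition 2.** Every node has at most $K$ neighbors, and $|\omega_{ij}|\ge\kappa\sqrt{\omega_{ii}\omega_{jj}}$ on every edge.

**Condition 3.** $EM^4<\infty$ and $EM^{-8}<\infty$.

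**Condition 4.** The variable $\log M$ has a positive $C^2$ density $g$ with $\int\{(g')^2+(g'')^2\}/g<\infty$.

Let $\mathcal G(L,K,\kappa)$ be the class of matrices that satisfy Condition 2 and have spectrum in $[L^{-1},1]$. Its members satisfy Condition 1. Multiplicative errors commute with rescaling, so this is the bounded-spectrum class of Ref. [6] with a bound on edge strengths added.

Conditions 3 and 4 hold for every nondegenerate log-normal law. Condition 4 is used only for lower bounds. No irrepresentable condition is imposed.

### 3.2 Main results

Define
$$\Psi_k(L)=\begin{cases}L^{k/2},&0\le k\le3,\\ L^2/\log L,&k=4,\\ L^2,&k\ge5,\end{cases}\qquad\qquad K^*=\begin{cases}K-1,&K\le2,\\K,&K\ge3.\end{cases}$$
Note that $\Psi_k(L)$ is nondecreasing in $k$.

**Theorem 1.** Assume Conditions 1 and 3. Let $0\le k\le K$, $0<\varepsilon\le1/10$ and $n\ge C\varepsilon^{-2}\Psi_k(L)\log p$. With probability at least $1-p^{-2}$, for all $|A|\le k$ and $i,j\notin A$,
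$$|\hat\sigma_{ij|A}-\sigma_{ij|A}|\le\varepsilon\sqrt{v_{i|A}v_{j|A}},\qquad\|\hat\theta_{i|A}-\theta_{i|A}\|_{\max}\le\varepsilon\sqrt{v_{i|A}}.\tag{4}$$

The errors in (4) are relative to the conditional variances, which may be $L$ times smaller than the marginal ones.

**Theorem 2.** Assume Conditions 1–3.

(a) If $n\ge C\kappa^{-4}\Psi_{K^*}(L)\log p$, Algorithm 1 recovers the graph with probability at least $1-p^{-2}$.

(b) If $n\ge C\kappa^{-4}\Psi_K(L)\log p$, then with probability at least $1-p^{-2}$,
$$\|\hat\Omega-\Omega\|_{\max}\le C\sqrt{\Psi_K(L)\log p/n}.$$

**Theorem 3.** Assume Conditions 3 and 4. There is an absolute constant $\kappa_0>0$ such that the following holds for $\kappa\le\kappa_0$ and $p\ge8$.

(a) If $n\le c\Psi_{K^*}(L)\log p$, every graph estimator fails with probability greater than $0.1$ for some $\Omega\in\mathcal G(L,K,\kappa)$.

(b) If $n\ge\Psi_K(L)\log p$, then for every estimator $\tilde\Omega$ there is $\Omega\in\mathcal G(L,K,\kappa)$ such that, with probability greater than $0.1$,
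$$\|\tilde\Omega-\Omega\|_{\max}\ge c\sqrt{\Psi_K(L)\log p/n}.$$

Theorems 2 and 3 together give Table 1. The next result shows that the Gram matrix cannot attain these rates in general.

**Theorem 4.** Assume Conditions 3 and 4, and let $p=3$. For each $L$ there are $\Omega_0,\Omega_1\in\mathcal G(L,2,\kappa_0)$, whose graphs are different paths, with the following property. If $L\to\infty$ and $n=o(L^2)$, the total variation distance between the two laws of $\mathbf Z^{\rm T}\mathbf Z$ tends to zero.

This applies to the Gram-based methods of Refs. [3–6] with any deterministic tuning. On these two models they need order $L^2$ observations, while Algorithm 1 needs order $L^{1/2}$.

## 4 The band matrix design

The simulations of Ref. [6] use a tridiagonal matrix with diagonal entries $1$ and adjacent entries $1/2$, whose rows and columns are then permuted. For this design, the optimal sample size is sublinear in $p$.

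**Theorem 5.** Assume Conditions 3 and 4, and let $\Omega$ be this matrix with an unknown permutation. For all large $p$, the smallest sample size at which the graph can be recovered with probability at least $0.9$, for every permutation, is of order $\sqrt p\,\log p$.

## 5 Conclusions

We have determined the cost of ill-conditioning under smooth multiplicative errors, for graph recovery and for entrywise estimation. Up to degree four, weighting toward the origin gives a rate better than $L^2$. From degree five on, no method improves on $L^2$ in the worst case.

The bounds are sharp in $p$ and $L$. We have not optimized their dependence on $K$, $\kappa$ or the error law, and Theorem 4 is proved only for three nodes. The search in (3) is exhaustive. It remains open whether a method as scalable as that of Ref. [6] attains the same rates.

## References

[1] Misra S, Vuffray M, Lokhov A Y. Information theoretic optimal learning of Gaussian graphical models. arXiv:1703.04886.

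[2] Kelner J, Koehler F, Meka R, Moitra A. Learning some popular Gaussian graphical models without condition number bounds. arXiv:1905.01282.

[3] Loh P L, Wainwright M J. High-dimensional regression with noisy and missing data: Provable guarantees with nonconvexity. *Ann. Statist.*, 2012, 40: 1637–1664.

[4] Fan R, Jang B, Sun Y, Zhou S. Precision matrix estimation with noisy and missing data. *AISTATS*, 2019. arXiv:1904.03548.

[5] Datta A, Zou H. CoCoLasso for high-dimensional error-in-variables regression. *Ann. Statist.*, 2017, 45: 2400–2426.

[6] Wang X L. Gaussian graphical model estimation with measurement error. *JUSTC*, 2023, 53(11): 1105.

[7] Fan Y, Lv J. Innovated scalable efficient estimation in ultra-large Gaussian graphical models. *Ann. Statist.*, 2016, 44: 2098–2126.

[8] Dirksen S, Maly J, Rauhut H. Covariance estimation under one-bit quantization. arXiv:2104.01280.

[9] Tavassolipour M, Karamzade A, Mirzaeifard R, et al. Structure learning of sparse GGMs over multiple access networks. arXiv:1812.10437.

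[10] Nakamura T. Corrected score function for errors-in-variables models: Methodology and application to generalized linear models. *Biometrika*, 1990, 77: 127–137.

[11] Lovász L, Saks M, Schrijver A. Orthogonal representations and connectivity of graphs. *Linear Algebra Appl.*, 1989, 114/115: 439–454.

[12] Gobet E. Local asymptotic mixed normality property for elliptic diffusion: A Malliavin calculus approach. *Bernoulli*, 2001, 7: 899–912.

[13] Bally V, Caramellino L. Asymptotic development for the CLT in total variation distance. *Bernoulli*, 2016, 22: 2442–2485.

## Appendix

The same integral governs the upper and lower bounds.

**Lemma A.1.** For fixed $k,s\ge0$ and $\xi\sim N(0,I_k)$,
$$E\frac{(1+|\xi|)^s}{(1+L|\xi|^2)^2}\asymp\frac1{\Psi_k(L)}.$$

**Proof.** The case $k=0$ is trivial. Otherwise, use polar coordinates and split the radius at $L^{-1/2}$ and $1$. The expectation is of order
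$$L^{-k/2}+L^{-2}\int_{L^{-1/2}}^1r^{k-5}\,dr+L^{-2}.\qquad\square$$

### Proof of Theorem 1

Fix $A,i,j$, and put $S=A\cup\{i,j\}$ and $\bar w=Ew(x_A)$. Since $\Sigma_{AA}\preceq kLI$, Lemma A.1 gives $\bar w\ge c/\Psi_k(L)$.

Write $X_i=\theta_i^{\rm T}x_A+\eta_i$, where $\theta_i=\theta_{i|A}$, and likewise for $j$. Set $s_a=1$ for $a\in A$, and $s_a=\sqrt{v_{a|A}}$ for $a\in\{i,j\}$. Since $\Sigma\succeq I$,
$$s_i^2={\rm Var}(X_i-\theta_i^{\rm T}x_A)\ge1+|\theta_i|^2.\tag{A1}$$

**Step 1: Population quantities.** Let $\Gamma=E\hat\Gamma$ and $\gamma=E\hat\gamma$. The residuals are independent of $x_A$, so (1) gives
$$\Gamma_{Ai}=\Gamma_{AA}\theta_i,\qquad\Gamma_{ij}=\theta_i^{\rm T}\Gamma_{AA}\theta_j+\gamma\,\sigma_{ij|A}.\tag{A2}$$
We claim that
$$\gamma\ge c\bar w,\qquad\Gamma_{AA}\succeq c\bar wI.\tag{A3}$$
We have $h(y)\ge w(y)\,E\max(1,\max_aU_a)^{-4}\ge cw(y)$, which proves the first bound.

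For the second, write $x_A=x'+\zeta$, where $\zeta\sim N(0,I)$ is independent of $x'$. The inequality $1+|y+\zeta|^2\le2(1+|y|^2)(1+|\zeta|^2)$ gives
$$\tfrac14w(y)w(\zeta)\le w(y+\zeta)\le4w(y)/w(\zeta).$$
The upper bound implies $Ew(x')\ge c\bar w$. For a unit vector $b$, the lower bound and the symmetry of $\zeta$ give
$$E\{w(x_A)(b^{\rm T}x_A)^2\}\ge\tfrac14Ew(x')\,E\{w(\zeta)(b^{\rm T}\zeta)^2\}\ge c\bar w.$$
This proves (A3).

**Step 2: Variances.** For positive $d_a$, we have $w(y\odot d)^2\le w(y)^2\prod_a(1+d_a^{-8})$. Condition 3 therefore gives
$$E(T_\alpha^2\mid x)\le Cx^{2\alpha}w(x_A)^2.$$
By (A1), $E(X_a^4\mid x_A)\le Cs_a^4/w(x_A)$ for all $a\in S$. The Cauchy–Schwarz inequality then yields $ET_{e_a+e_b}^2\le Cs_a^2s_b^2\bar w$. Also $ET_0^2\le C\bar w$.

Let $\Xi=\hat\Gamma-\Gamma$ and $\delta=C(\lfloor n/R\rfloor\bar w)^{-1/2}$. By Chebyshev's inequality, a given group satisfies
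$$|\Xi_{ab}|\le\delta\bar ws_as_b\quad(a,b\in S),\qquad|\hat\gamma-\gamma|\le\delta\bar w\tag{A4}$$
with probability at least $3/4$. A large enough constant in the sample size makes $\delta/\varepsilon$ as small as we wish.

**Step 3: The Schur complement.** Let $u_i=e_i-\theta_i\in\mathbb R^S$ and $r_i=(\Xi u_i)_A$, and likewise for $j$. By (A2),
$$\hat\Gamma_{AA}^{-1}\hat\Gamma_{Ai}-\theta_i=\hat\Gamma_{AA}^{-1}r_i,$$
$$\hat\Gamma_{ij}-\hat\Gamma_{iA}\hat\Gamma_{AA}^{-1}\hat\Gamma_{Aj}=\gamma\sigma_{ij|A}+u_i^{\rm T}\Xi u_j-r_i^{\rm T}\hat\Gamma_{AA}^{-1}r_j.$$
On the event (A4), inequality (A1) gives $|r_i|\le C\delta\bar ws_i$ and $|u_i^{\rm T}\Xi u_j|\le C\delta\bar ws_is_j$. By (A3), we also have $\hat\gamma\ge c\bar w$ and $\hat\Gamma_{AA}\succeq c\bar wI$. The two quantities in (2) thus have errors at most $C\delta s_is_j$ and $C\delta s_i$, so they satisfy (4).

By Hoeffding's inequality, more than half of the groups satisfy (A4) with probability at least $1-e^{-R/8}$. The medians then satisfy (4). A union bound over at most $p^{K+3}$ triples $(A,i,j)$ completes the proof. $\square$

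### Proof of Theorem 2

If $N(i)\subset A$, then $v_{i|A}=1/\omega_{ii}$. If $A$ omits a neighbor $j$, conditioning on all nodes other than $i,j$ gives
$$v_{i|A}\ge\frac{\omega_{jj}}{\omega_{ii}\omega_{jj}-\omega_{ij}^2}\ge\frac1{(1-\kappa^2)\omega_{ii}}.\tag{A5}$$
This is the variance gap used in Refs. [1, 2]. For $A\supset N(i)$ and $j\in A$, it follows that
$$\rho^2_{ij|A\setminus\{j\}}=1-\frac{v_{i|A}}{v_{i|A\setminus\{j\}}}\quad\begin{cases}\ge\kappa^2,&j\in N(i),\\=0,&j\notin N(i).\end{cases}\tag{A6}$$

**Part (a).** Apply Theorem 1 with $k=K^*$ and $\varepsilon=\kappa^2/10$. Each estimated conditional correlation that we use then has error at most $3\varepsilon<\kappa/2$. Moreover,
$$\Big(\frac{1+\varepsilon}{1-\varepsilon}\Big)^3(1-\kappa^2)<1.\tag{A7}$$

For $K=1$, the marginal correlation is at least $\kappa$ in magnitude on edges and is zero elsewhere, so the result follows. For $K\ge2$, by (A6), it suffices to show that $\hat A_i\supset N(i)$. For $K\ge3$, this follows from (A5) and (A7).

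Now let $K=2$. By (A6), the auxiliary graph contains every true edge. It contains no edge between different true components, since $\rho_{ij|l}=0$ for such pairs. It therefore has the correct components, and those with at most two nodes are output correctly.

Let $V$ be a larger component and let $i\in V$. Computing the conditional covariance determinant of $(X_i,X_j)$ given $X_l$ in two ways gives $v_{j|il}v_{i|l}=v_{i|jl}v_{j|l}$. Hence
$$Q_i(j,l):=\frac{v_{j|l}}{v_{j|i}v_{i|l}}=\frac{1-\rho_{jl|i}^2}{v_{i|jl}}.\tag{A8}$$

The component is a cycle or a path. In the latter case, close it into a cycle by an edge of weight zero. List the nodes around the cycle as $i,j_1,\dots,j_s$, so that $N(i)\subset\{j_1,j_s\}$.

Given $X_i$, the vector $(X_{j_1},\dots,X_{j_s})$ has a tridiagonal precision matrix and is a Markov chain. Correlations multiply along this chain, so $|\rho_{j_1j_s|i}|\le|\rho_{jl|i}|$ for all pairs $j,l\in V\setminus\{i\}$. Thus $(j_1,j_s)$ both maximizes the numerator of (A8) and minimizes its denominator. By (A5),
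$$Q_i(j,l)\le(1-\kappa^2)\,Q_i(j_1,j_s)\quad\text{whenever }N(i)\not\subset\{j,l\}.$$
Each of the three variances in $\hat Q_i$ conditions on one node and has relative error at most $\varepsilon$. By (A7), the maximizer of $\hat Q_i$ contains $N(i)$.

**Part (b).** Apply Theorem 1 with $k=K$ and $\varepsilon=C\sqrt{\Psi_K(L)\log p/n}\le\kappa^2/10$. As above, $\hat A_i\supset N(i)$. The targets of the regression are therefore $1/\omega_{ii}$ and $-\omega_{ij}/\omega_{ii}$. Before symmetrization, (4) gives
$$|\hat\omega_{ii}-\omega_{ii}|\le2\varepsilon\omega_{ii},\qquad|\hat\omega_{ij}-\omega_{ij}|\le2\varepsilon\sqrt{\omega_{ii}}+2\varepsilon|\omega_{ij}|.$$
Both bounds are at most $4\varepsilon$, and symmetrization preserves this. $\square$

### Lemmas for the lower bounds

Let ${\rm Bh}(P,P')=-\log\int\sqrt{dP\,dP'}$. This distance is additive over products and cannot increase under a Markov kernel. We say that a $q\times r$ matrix, $q\ge r$, is in *general position* if any $r$ of its rows are linearly independent.

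**Lemma A.2.** Assume Conditions 3 and 4. Let $W$ be a $q\times r$ matrix in general position, let $k=q-r$, and let $\Pi$ be the orthogonal projection onto $\mathcal N=\ker W^{\rm T}$. For $t=0,1$, let $\Sigma_t=L\Pi+C_t$, where $C_t$ is symmetric, vanishes on $\mathcal N$, and has its other eigenvalues in $[1,\Lambda]$. Let $P_t$ be the law of $z$ when $x\sim N(0,\Sigma_t)$. Then
$${\rm Bh}(P_0,P_1)\le C\|C_1-C_0\|^2/\Psi_k(L),$$
where $C$ depends only on $W$, $\Lambda$ and the error law.

**Proof.** Put $\Delta=C_1-C_0$ and $\Sigma=\Sigma_t=\Sigma_0+t\Delta$ for $t\in[0,1]$. We bound the Fisher information of $z$ along this path. All constants are uniform in $t$ and $L$. Decompose $x=y+u$ with $y=\Pi x$, and define
$$D_x={\rm diag}(x),\qquad G=(\Sigma+D_x^2)^{-1},\qquad\varrho^2=1+|x|^2,\qquad\nu=1+|x|^2/L+|u|^2.$$

**Step 1: A bound on $G$.** By general position, a nonzero vector in $\mathcal N$ has at least $r+1$ nonzero coordinates, and one in $\mathcal N^\perp$ has at least $k+1$. Their supports must meet. By compactness,
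$$|b\odot y|\ge c|b||y|\qquad(b\in\mathcal N^\perp,\ y\in\mathcal N).$$
Take a unit vector $a=a'+b$ with $a'\in\mathcal N$ and $b\in\mathcal N^\perp$. Then
$$f:=a^{\rm T}G^{-1}a\ge L|a'|^2+|b|^2+|a\odot x|^2\ge1.$$
Since $b\odot y=a\odot x-a'\odot x-b\odot u$,
$$|x|\le|a'||x|+|u|+|b||y|\le C(|a\odot x|+|a'||x|+|u|)\le C\sqrt{f\nu}.$$
Therefore $\|G\|\le C\nu\varrho^{-2}$.

Say that a smooth function $a(x)$ has *order $s$* if, for every multi-index $\beta$,
$$|\partial^\beta a|\le C_\beta\,\nu^{N_\beta}\varrho^{s-|\beta|}$$
for some constants $C_\beta,N_\beta$. Orders add under multiplication, and differentiation lowers the order by one. Each coordinate $x_j$ has order $1$. Using $\partial_jG=-2x_jGe_je_j^{\rm T}G$ repeatedly, we see that the entries of $G$ have order $-2$. The entries of $G\Sigma=I-GD_x^2$ then have order $0$.

**Step 2: Integration by parts.** Let $\mathcal D_l=x_l\partial_l$. The identity $I=G\Sigma+GD_x^2$ gives
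$$\partial_jF=\sum_l(G\Sigma)_{jl}\,\partial_lF+\sum_lG_{jl}x_l\,\mathcal D_lF.$$
Suppose that $F$ is $C^1$, with $F$ and its gradient of polynomial growth, and that $a$ has order $s$. Gaussian integration by parts in the first sum yields
$$E(a\,\partial_jF)=E(a_0F)+\sum_lE(a_l\,\mathcal D_lF),\tag{A9}$$
where
$$a_0=a(Gx)_j-\sum_l\partial_l\{a(G\Sigma)_{jl}\},\qquad a_l=aG_{jl}x_l.$$
All these coefficients have order $s-1$.

For $\varphi\in C_c^\infty(\mathbb R^q)$, let $\Phi(x)=E\{\varphi(z)\mid x\}$. By Condition 3, $\Phi$ is $C^2$ with bounded derivatives. The heat equation for Gaussian densities gives
$$\frac d{dt}E_t\varphi(z)=\frac12\sum_{j,m}\Delta_{jm}E_t\,\partial_j\partial_m\Phi.$$
Apply (A9) with $a=1$ and $F=\partial_m\Phi$. Use $\mathcal D_l\partial_m=\partial_m\mathcal D_l-\delta_{lm}\partial_m$, and apply (A9) again with $F=\Phi$ or $F=\mathcal D_l\Phi$. We obtain
$$\frac d{dt}E_t\varphi(z)=\sum_{|\beta|\le2}E_t(c_\beta\,\mathcal D^\beta\Phi),\qquad|c_\beta|\le C\|\Delta\|\,\nu^N\varrho^{-2},\tag{A10}$$
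for a fixed $N$.

**Step 3: Moving the derivatives to the noise.** A dilation of $x_j$ has the same effect on $z$ as a translation of $\log M_j$. Integrating by parts in the variables $\log M_j$ gives
$$\mathcal D^\beta\Phi(x)=E\{\varphi(z)\zeta_\beta\mid x\},\qquad\zeta_\beta=(-1)^{|\beta|}\prod_j\frac{g^{(\beta_j)}}g(\log M_j).$$
By Condition 4, $g'$ and $g''$ are integrable, so there are no boundary terms, and $E\zeta_\beta^2<\infty$.

Under $N(0,\Sigma_t)$, we have $|y|^2=L|\xi|^2$ with $\xi\sim N(0,I_k)$. The vector $u$ is independent of $\xi$ and has bounded moments. Since $\varrho^2\ge1+L|\xi|^2$ and $\nu\le1+|\xi|^2+2|u|^2$, Lemma A.1 gives $E_t(\nu^{2N}\varrho^{-4})\le C/\Psi_k(L)$. Hence (A10) implies
$$\Big|\frac d{dt}E_t\varphi(z)\Big|^2\le\frac{C\|\Delta\|^2}{\Psi_k(L)}\,E_t\varphi(z)^2.$$

The score of $z$ is the conditional expectation of the Gaussian score, so it lies in $L^2(P_t)$. The functions $\varphi$ are dense in this space. The Fisher information is therefore at most $C\|\Delta\|^2/\Psi_k(L)$. Integrating along the path gives the same bound for the squared Hellinger distance.

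Finally, the affinity $\mathsf a=\int\sqrt{dP_0\,dP_1}$ is at least that of the two clean Gaussian laws. These agree on $\mathcal N$ and have spectrum in $[1,\Lambda]$ on $\mathcal N^\perp$, so $\mathsf a\ge c$. The inequality $-\log\mathsf a\le(1-\mathsf a)/\mathsf a$ completes the proof. $\square$

**Lemma A.3.** For each $K\in\{1,\dots,5\}$, there are a $q\times r$ matrix $W$ in general position, with $q\le8$ and $q-r=K^*$, and positive definite matrices $B_0,B_1$, such that the graphs of $WB_0W^{\rm T}$ and $WB_1W^{\rm T}$ are different and have maximum degree at most $K$.

**Proof.** Two nodes are nonadjacent exactly when the corresponding rows of $W$ are orthogonal for the given inner product.

*Case $K=1$.* Take $W=B_0=I_2$ and $B_1=\begin{pmatrix}2&1\\1&2\end{pmatrix}$.

*Case $K=2$.* Take the rows $(1,0),(0,1),(1,1)$, with $B_0=I_2$ and $B_1=\begin{pmatrix}1&-1\\-1&2\end{pmatrix}$. The graphs are the paths 1–3–2 and 1–2–3.

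*Case $K=3$.* Take the six rows $(\pm1,\pm1,1)$ and $(\pm1,2,0)$, with
$$B_0={\rm diag}(2,1,1),\qquad B_1={\rm diag}(2,1,3).$$
In the projective plane, these are the corners of a square and two points at infinity. Neither of the latter lies on a side or a diagonal, so no three points are collinear.

For both inner products, each of the last two rows is orthogonal to two corners, and each corner is orthogonal to one of the last two rows. In addition, $(a,b,1)$ is orthogonal to $(-a,b,1)$ only for $B_0$, and to $(-a,-b,1)$ only for $B_1$. The graphs thus differ and have degree three.

*Case $K=4$.* Let $H$ be the Hadamard matrix with rows
$$h_0=(1,1,1,1),\quad h_1=(1,1,-1,-1),\quad h_2=(1,-1,1,-1),\quad h_3=(1,-1,-1,1).$$
They form a group, with $h_a\odot h_b=h_{a\oplus b}$. Take the eight rows $h_a$ and $h_a\odot d$, and let $B_t={\rm diag}(b_t)$, where
$$d=(35,14,42,30),\qquad b_0=(6,15,5,7),\qquad b_1=(24,60,35,49).$$
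The inner products within the first four rows, between the two groups, and within the last four rows are the entries of $Hb_t$, $H(b_t\odot d)$ and $H(b_t\odot d\odot d)$, respectively.

For $B_0$, we have $b_0\odot d=210h_0$. Each row is then orthogonal to three rows of the other group. For $B_1$, we have
$$b_1\odot d=210(4,4,7,7),\qquad b_1\odot d\odot d=210(140,56,294,210).$$
The first vector is orthogonal to $h_2$ and $h_3$, the second is orthogonal to $h_3$, and $b_1$ is orthogonal to $h_1$. Each row is again orthogonal to three others, so both graphs have degree at most four. They differ because $h_1\cdot b_0=9\ne0$.

General position is equivalent to the nonvanishing of all minors of the invertible matrix
$$H\,{\rm diag}(d)H^{\rm T}=(c_{a\oplus b}),\qquad(c_0,c_1,c_2,c_3)=(121,-23,33,9).$$
Its entries are nonzero. A $2\times2$ minor is either $c_a^2-c_b^2$ with $a\ne b$, or $c_ac_b-c_{a'}c_{b'}$ with four distinct indices. The former is nonzero because the magnitudes differ, and the latter because exactly one $c_a$ is negative. Up to a nonzero factor, the $3\times3$ minors are entries of the inverse. These are proportional to the entries of $Hb_0=(33,9,-11,-7)^{\rm T}$ and are nonzero.

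*Case $K=5$.* Let $\tau\in(3/2,2)$ solve $\tau^4+1=2\tau^3$. Take the eight rows $(\pm1,\pm1,1)$ and $(\pm\tau^2,\pm\tau,1)$, with
$$B_0={\rm diag}(\tau^2-1,\ \tau^4+1,\ \tau^4+\tau^2),\qquad B_1={\rm diag}(\tau^2+1,\ \tau^4+1,\ \tau^4-\tau^2).$$
The rows represent the corners of two rectangles. No line through two corners of one rectangle meets a corner of the other, so they are in general position.

Writing $(\beta_1,\beta_2,\beta_3)$ for the diagonal, direct substitution gives:

| | First rectangle | Second rectangle | Between rectangles |
|---|---|---|---|
| $B_0$ | $-\beta_1-\beta_2+\beta_3=0$ | $\tau^4\beta_1-\tau^2\beta_2+\beta_3=0$ | $\tau^2\beta_1-\tau\beta_2+\beta_3=0$ |
| $B_1$ | $\beta_1-\beta_2+\beta_3=0$ | $-\tau^4\beta_1+\tau^2\beta_2+\beta_3=0$ | $\tau^2\beta_1-\tau\beta_2+\beta_3=0$ |

Each row is therefore orthogonal to a corner of each rectangle, and the degrees are at most five. The rows $(1,1,1)$ and $(-1,-1,1)$ are orthogonal only for $B_0$, so the graphs differ. $\square$

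**Lemma A.4.** Consider $J$ independent binary testing problems with uniform priors. Suppose that the two laws in problem $a$ are at distance ${\rm Bh}=D_a$. The probability of solving all the problems correctly is at most $\exp(-\frac14\sum_ae^{-2D_a})$.

**Proof.** By Le Cam's inequality, the Bayes error in problem $a$ is at least $\frac14e^{-2D_a}$. The posterior factorizes, so the optimal success probabilities multiply. $\square$

### Proof of Theorem 3

Monotonicity of the classes and $\Psi_K=\Psi_5$ for $K\ge5$ allow us to assume $K\le5$.

**Part (a).** Take $W,B_0,B_1$ from Lemma A.3, and put
$$\Omega_t=L^{-1}I+bWB_tW^{\rm T},\qquad t=0,1,\tag{A11}$$
where the constant $b>0$ satisfies $b\|WB_tW^{\rm T}\|\le1/2$. The spectrum lies in $[L^{-1},1]$. The nonzero off-diagonal entries do not depend on $L$, so Condition 2 holds with an absolute constant $\kappa_0$. The inverses have the form required by Lemma A.2, with $k=K^*$ and an absolute constant $\Lambda$. Hence ${\rm Bh}(P_0,P_1)\le C/\Psi_{K^*}(L)$.

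Form $J=\lfloor p/8\rfloor$ diagonal blocks, each independently equal to $\Omega_0$ or $\Omega_1$ with equal probability. Fill the remaining diagonal with ones. Recovering the graph solves all $J$ testing problems.

If $n\le c\Psi_{K^*}(L)\log p$, then $D_a\le\frac18\log p$ for every block. Since $p\le16J$, Lemma A.4 bounds the probability of success by
$$\exp(-Jp^{-1/4}/4)\le\exp(-J^{3/4}/8)<0.9.$$

**Part (b).** Let $W$ be the column of $K+1$ ones, so that $k=K$. Use the blocks
$$\Omega_t=L^{-1}I+\frac{1/4+t\delta}{K+1}WW^{\rm T},\qquad\delta=c\sqrt{\Psi_K(L)\log p/n}\le\tfrac14.$$
They satisfy Condition 2 if $\kappa_0\le1/24$. Lemma A.2 applies with $\Lambda=4$ and $\|C_1-C_0\|\le16\delta$. For small $c$, it again gives $D_a\le\frac18\log p$.

An estimate with entrywise error below $\delta/\{2(K+1)\}$ identifies every block. The bound in part (a) completes the proof. $\square$

### Proof of Theorem 4

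Use the two paths (A11) for $K=2$. Under either model,
$$x/\sqrt L=\xi\phi+u/\sqrt L,\qquad\phi=(1,1,-1)^{\rm T}/\sqrt3,$$
where $\xi\sim N(0,1)$ and $u$ is an independent Gaussian vector with bounded covariance.

Let $Y=(Z_aZ_b/L)_{a\le b}\in\mathbb R^6$. Under both models, $Y$ converges to the same limit $Y_\infty$. With the natural coupling, this holds in $L^2$ by Condition 3. It also holds in total variation, because $\phi$ has no zero coordinate and translation of $g$ is continuous in $L^1$. This settles the case of bounded $n$. By passing to subsequences, we may assume $n\to\infty$.

The two means of $Y$ differ by $O(1/L)=o(n^{-1/2})$. By the Lindeberg theorem,
$$V=n^{-1/2}\sum_{l=1}^n(Y_l-E_0Y)$$
has the same Gaussian weak limit under both models. We strengthen this to total variation by the standard splitting method; see Ref. [13].

The sum of three copies of $Y_\infty$ is the Gram matrix of three independent vectors with a density in $\mathbb R^3$. It thus has a density $f$ on $\mathbb R^6$. The corresponding densities $f_L$ converge to $f$ in $L^1$. Hence
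$$f_L*f_L\ge(f_L\wedge1)*(f_L\wedge1)\longrightarrow(f\wedge1)*(f\wedge1)$$
uniformly, and the limit is continuous and not identically zero. For large $L$, the sum of six copies of $Y$ therefore has density at least $c\pi$. Here $\pi$ is a fixed probability density with a smooth, compactly supported square root.

Split each such sum into this component and its remainder. With probability tending to one, $\sum_lY_l$ contains $N\ge c'n$ conditionally independent summands with density $\pi$. Shifting each by $\sqrt n\,s/N$ shifts $V$ by $s$, at squared Hellinger cost at most $Cn|s|^2/N$. Consequently, uniformly in $s$,
$${\rm TV}(V+s,V)\le C|s|+o(1).$$
For an independent $\zeta\sim N(0,I_6)$, this gives ${\rm TV}(V+\delta\zeta,V)\le C\delta+o(1)$ under either model. For fixed $\delta>0$, weak convergence and Scheffé's lemma show that the two laws of $V+\delta\zeta$ have the same limit in total variation. Let $\delta\to0$. $\square$

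### Proof of Theorem 5

Let $(Y_1,\dots,Y_p)$ be the variables in their unpermuted order. Inverting the band matrix gives
$${\rm Cov}(Y_i,Y_j)=(-1)^{i+j}\,\frac{2i(p+1-j)}{p+1},\qquad i\le j.\tag{A12}$$

**Upper bound.** Multiply the data by $\sqrt2$. Conditions 1 and 2 then hold with $L=p+1$, $K=2$ and $\kappa=1/2$, so Theorem 2(a) applies.

**Lower bound.** For each multiple $a$ of four in $[p/4,3p/4]$, independently exchange the labels of positions $a+1$ and $a+3$ with probability $1/2$. There are $J\ge p/10$ such choices, and the graph determines all of them.

Reveal the clean values at all other positions. Their law does not depend on the choices. Given these values, the unrevealed variables are independent, with $Y_{a+1}\sim N(\mu,1)$ and $Y_{a+3}\sim N(\mu+\delta,1)$, where
$$\mu=-(Y_a+Y_{a+2})/2,\qquad\delta=(Y_a-Y_{a+4})/2.$$

Let $P_\mu$ be the law of $MX$ for $X\sim N(\mu,1)$, and put $G(x)=(1+x^2)^{-1}$. Use $\partial=G\partial+Gx\mathcal D$ and integrate by parts as in Lemma A.2. The score for $\mu$ is then the conditional expectation, given $MX$, of
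$$(X-\mu)G(X)-G'(X)-XG(X)\,(g'/g)(\log M).$$
The second moment of this expression is at most $C/(1+\mu^2)$.

If $|\mu|\ge C(1+|\delta|)$, integration along the path of means gives ${\rm Bh}(P_\mu,P_{\mu+\delta})\le C\delta^2/\mu^2$. Otherwise, use the clean Gaussian bound $\delta^2/8$. In both cases,
$${\rm Bh}(P_\mu,P_{\mu+\delta})\le C(1+\delta^2)^2/(1+\mu^2).$$

By (A12), we have ${\rm Var}\,\delta\asymp1$, ${\rm Cov}(\mu,\delta)=O(1)$ and ${\rm Var}\,\mu\asymp p$. The conditional density of $\mu$ given $\delta$ is therefore at most $C/\sqrt p$. It follows that the conditional distance $D_a$ for choice $a$, based on all $n$ observations, satisfies $ED_a\le Cn/\sqrt p$.

Suppose that $n\le c\sqrt p\log p$. By Markov's inequality, $J^{-1}\sum_aD_a\le\frac14\log p$ with probability at least $1/2$. On this event, Jensen's inequality gives $\sum_ae^{-2D_a}\ge J/\sqrt p$. Applying Lemma A.4 conditionally, we find that the probability of recovering the graph is at most
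$$\tfrac12+\exp(-\sqrt p/40),$$
which is below $0.9$ for large $p$. $\square$
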